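# A short proof of the first-docker identification theorem for bit allocation under constraints on cumulated rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of minimizing the total distortion of independently coded video units when every cumulated rate is bounded above and below and the total rate is fixed. The algorithms of Lin and Chen for this problem rest on their First-Docker Identification Theorem. We derive it from one lemma, proved by splicing a constant-slope allocation onto an optimal one where their cumulated rates cross. The lemma needs convexity, but no differentiability, strict convexity or duality theory. The theorem is obtained in its original setting: continuous rates, strictly convex distortion-rate relations, and uniquely determined optimal multipliers. The same lemma proves forward progression optimal for convex relations whose selectable rates are uniformly spaced with a common granularity.

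**Keywords:** bit allocation, buffer control, nested constraints, docker points, forward progression

## 1 INTRODUCTION

A video encoder with finite buffers must keep its cumulated output between two boundaries. Lin and Chen [1] minimize the distortion under such constraints by locating, from first to last, the *docker points* at which the optimal Lagrange multiplier changes. Their central result is the First-Docker Identification Theorem [1, Theorem 3.4], which recognizes the first docker from a single constant-slope allocation. They prove two preparatory lemmas, sketch one implication, and defer the rest to a longer paper that we have not seen. They also state, without proof, that their solution is optimal for convex D-R (distortion-rate) relations on a common uniform grid of rates.

The same problem arises in production planning [2] and in energy storage, where it is known that reaching both boundaries settles the earlier decisions (see the discussion in [3]). Exact divide-and-conquer algorithms are available, including for integer variables [4,5]. The closest work, and the shortest earlier justification of forward progression known to us, is that of Cruise, Gibbens and Zachary [6], extended with Flatley [7]. They prove a sufficient condition for optimality by summation by parts, construct a whole multiplier sequence, and check that successive multipliers are correctly ordered. Their variables are continuous, and costs that are not strictly convex need an additional step.

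We compare just two allocations, using a single slope. If a constant-slope allocation leaves the optimal one and returns to it without violating a constraint, then following it in the meantime costs nothing. This observation gives both implications of the theorem. It also shows that forward progression is optimal without constructing any multiplier sequence, in the same way for continuous and discrete rates.

The device has precedents. Replacing part of a path by a chord is the standard argument for taut strings [8], and here a constant-slope path takes the place of the chord. Lieber [9] derived planning horizons in a related model from a nonintersection property. Comparing Lagrangian costs at equal total rate is standard in bit allocation [10]. Our contribution is the proof; the theorem and the algorithm are not ours.

Sec. 2 sets up the problem. Sec. 3 proves the lemma and the identification theorem. Sec. 4 applies the lemma to forward progression and to discrete rates, and Sec. 5 concludes.

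## 2 PROBLEM FORMULATION

Number the video units $1,\dots,n$. Unit $k$ receives a rate $b_k\in B_k$ and incurs distortion $D_k(b_k)$, where $D_k$ is convex. We treat two cases together.

* *Continuous rates:* each $B_k$ is an interval of real numbers.
* *Discrete rates:* each $B_k$ is a finite set of consecutive integers, and the bounds below are integers. Convexity means that $D_k(x+1)-D_k(x)$ is nondecreasing in $x$.

We identify an allocation with its *path* $S_k=b_1+\dots+b_k$, where $S_0=0$. The path is *feasible* if

$$L_k\le S_k\le U_k,\qquad k=1,\dots,n, \tag{1}$$

where $L_n=U_n$, as in [1, Eq. (6)]. A feasible path is *optimal* if it attains

$$\min \sum_{k=1}^n D_k(b_k)\quad\text{subject to (1)}. \tag{2}$$

A violation of the left inequality in (1) is an *underflow*, and a violation of the right one is an *overflow*. An index $k\ge1$ with $S_k=U_k$ (resp. $S_k=L_k$) is an *upper* (resp. *lower*) *contact* of $S$.

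A *trial allocation with slope* $\lambda$ ignores (1) and takes any

$$t_k\in\arg\min_{x\in B_k}\,[D_k(x)-\lambda x],\qquad k=1,\dots,n. \tag{3}$$

Its path $T$ is a *trial path*. The sign in (3) makes $\lambda$ a slope of the D-R relation, which is how multipliers are used in [1]. As in [1], we assume that the minima we refer to are attained. This is automatic if (1) can be met, the $B_k$ are compact and the $D_k$ are continuous.

A trial path *passes the upper test at* $p\ge 1$ if it has the three properties listed in [1, Theorem 3.4]:

(i) $L_k\le T_k\le U_k$ for $1\le k\le p$;

(ii) $T_p=U_p$;

(iii) for some $q\in(p,n]$, we have $L_k\le T_k<U_k$ for $p<k<q$, and $T_q<L_q$.

In words, *the first violation of $T$ is an underflow, and $p$ is the last upper contact before it.* The *lower test* is the mirror image: the first violation is an overflow, and $p$ is the last lower contact before it. Negating all rates and slopes interchanges "upper" and "lower", so it suffices to prove one of each pair of mirror statements.

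## 3 PROPERTIES OF THE OPTIMAL SOLUTION

Fix a trial path $T$ with slope $\lambda$. Among the optimal paths, let $S$ be one that agrees with $T$ on a longest initial stretch $[0,d]$, and let $b_k$ be its rates. If $d<n$, say that $S$ *leaves $T$ upward* or *downward* according as $S_{d+1}>T_{d+1}$ or $S_{d+1}<T_{d+1}$.

LEMMA 3.1. **(The No-Return Property)** *If $S$ leaves $T$ upward, then $T$ stays strictly below $S$ until it underflows. That is, for some $q\in(d,n]$,*

$$L_k\le T_k<S_k\quad (d<k<q),\qquad T_q<L_q .$$

*The mirror statement holds if $S$ leaves $T$ downward.*

*Proof.* Let $q$ be the first index $k>d$ at which $L_k\le T_k<S_k$ fails. It exists because $S_n=L_n$. Suppose that $T_q\ge L_q$. Then $T_q\ge S_q$, so $q\ge d+2$ and $T_{q-1}<S_{q-1}$. The spliced path

$$R=(T_0,\dots,T_{q-1},S_q,\dots,S_n)$$

satisfies (1). Its rates are $r_k=t_k$ for $k<q$, $r_k=b_k$ for $k>q$, and $r_q=S_q-T_{q-1}$, where

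$$b_q=S_q-S_{q-1}<r_q\le T_q-T_{q-1}=t_q .$$

Thus every $r_k$ lies between $b_k$ and the minimizer $t_k$ of the convex function $D_k(x)-\lambda x$. Hence $r_k\in B_k$ and

$$D_k(r_k)-\lambda r_k\le D_k(b_k)-\lambda b_k .$$

Summing over $k$ and using $R_n=S_n$ shows that $R$ is optimal. But $R$ agrees with $T$ on $[0,d+1]$, contrary to the choice of $S$. □

The meaning of the tests can now be read off.

COROLLARY 3.2. **(The Common-Prefix Property)** *For convex D-R relations, with continuous or discrete rates:*

(a) *If $T$ is feasible, then $T=S$.*

(b) *$T$ passes the upper test at $p$ if and only if $S$ leaves $T$ upward and $p$ is the last upper contact of $S$ in $[1,d]$. The mirror statement holds for the lower test.*

*In particular, a trial path that passes either test at $p$ agrees with an optimal path on $[0,p]$.*

*Proof.* By the lemma, if $T\ne S$, then $T$ has a first violation, at some $q>d$. It is an underflow exactly when $S$ leaves $T$ upward. In that case $T=S$ on $[0,d]$ and $T<S\le U$ on $(d,q)$. So the upper contacts of $T$ before $q$ are exactly those of $S$ in $[1,d]$. □

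It remains to restate this in terms of dockers. Let the rates be continuous and the $D_k$ strictly convex, so that the optimal path $S$ is unique. The *optimal multipliers* (the optimal "prime Lagrange multipliers" of [1]) are numbers $\lambda_1,\dots,\lambda_n$ satisfying the usual conditions

$$b_k\ \text{ minimizes }\ D_k(x)-\lambda_kx\ \text{ over } B_k, \tag{4}$$

$$\lambda_k<\lambda_{k+1}\ \Rightarrow\ S_k=U_k,\qquad \lambda_k>\lambda_{k+1}\ \Rightarrow\ S_k=L_k. \tag{5}$$

The statement in [1] speaks of *the* optimal multipliers, and so presupposes that there is exactly one such sequence.

This is so whenever the D-R curves have slopes at the optimum, as they do in the arguments of [1]. Indeed, let each $D_k$ be differentiable at $b_k$, an interior point of $B_k$. Then (4) says that $\lambda_k=D_k'(b_k)$. Moving $S_k$ alone by $\varepsilon$ changes the distortion by $(\lambda_k-\lambda_{k+1})\varepsilon+o(\varepsilon)$, so optimality gives (5). The proof below also allows corners and rates at the ends of $B_k$, provided (4) and (5) still have exactly one solution.

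A *docker* is an index $k<n$ with $\lambda_k\ne\lambda_{k+1}$. It is *upper* if the multiplier rises and *lower* if it falls. By (5), this agrees with naming it after the boundary touched, as in [1], and it remains unambiguous when $L_k=U_k$. Let $d_1$ denote the first docker.

THEOREM 3.3. **(The First-Docker Identification Theorem of Lin and Chen)** *Let the rates be continuous, the D-R relations strictly convex, and the optimal multipliers uniquely determined. Then a first docker exists and is upper (resp. lower) if and only if some trial path passes the upper (resp. lower) test. Whenever a trial path with slope $\lambda$ passes at $p$, we have $p=d_1$ and $\lambda=\lambda_{d_1}$.*

*Proof.* If $S$ leaves $T$ upward, then $b_{d+1}>t_{d+1}$, so strict convexity gives

$$\lambda_{d+1}>\lambda. \tag{6}$$

Suppose $T$ passes the upper test at $p$. By the corollary, $S$ leaves $T$ upward and $p$ is its last upper contact in $[1,d]$. So (5) and (6) give $\lambda_{p+1}\ge\dots\ge\lambda_{d+1}>\lambda$. Since $S=T$ on $[0,p]$ and $S_p=U_p$, replacing $\lambda_1,\dots,\lambda_p$ by $\lambda$ preserves (4) and (5). By uniqueness,

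$$\lambda_1=\dots=\lambda_p=\lambda<\lambda_{p+1}.$$

Thus $p$ is the first docker, it is upper, and its multiplier is $\lambda$.

Conversely, suppose a docker exists, and take $\lambda=\lambda_1$. Then $T\ne S$, since otherwise the constant sequence $\lambda$ would satisfy (4) and (5). If $S$ leaves $T$ upward, then by (6) the multiplier rises across some $k\in[1,d]$. This $k$ is an upper contact of $S$, so $T$ passes the upper test by the corollary. Likewise, if $S$ leaves $T$ downward, then $T$ passes the lower test. By the preceding paragraph and its mirror image, the test passed is of the same kind as the first docker. □

The Docker-Free Condition [1, Theorem 3.3] also follows. If there is no docker, then $S$ is itself a trial path. Conversely, a feasible trial path equals $S$ by Corollary 3.2(a), so the multipliers are constant.

The uniqueness hypothesis cannot be dropped. Take $n=2$, $B_1=B_2=[0,3]$, $L_1=0$, $U_1=1$, $L_2=U_2=3$, and

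$$D_1(x)=(x-4)^2+|x-1|,\qquad D_2(x)=(x-4)^2 .$$

Every $\lambda\in[-7,-5]$ gives $t=(1,\,4+\lambda/2)$, which passes the upper test at $p=1$. No choice of $\lambda_{d_1}$ can equal all these slopes. Corollary 3.2 still applies in such cases, and it is all that the algorithm needs.

## 4 OPTIMALITY OF THE BIT ALLOCATION ALGORITHM

### 4.1 Forward progression

Apart from the method of searching for a trial path, the procedure of [1] is as follows.

ALGORITHM 1. **(Forward Progression)**

**S1** *For the units not yet allocated, find a trial path that is feasible or passes one of the two tests.*

**S2** *If it is feasible, adopt all its rates and stop.*

**S3** *If it passes at $p$, adopt its rates up to $p$, subtract $T_p$ from the remaining bounds, and return to* **S1**.

By Corollary 3.2, the rates adopted in each round begin an optimal allocation for the current problem. What remains is a problem of the same form with fewer units, and any optimal solution of it completes the adopted rates optimally. By induction, for convex D-R relations *every completed run is optimal*, however the trial paths are found and ties are broken.

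With continuous rates and strictly convex relations that have slopes at the optimum, Theorem 3.3 and the Docker-Free Condition show that S1 can be carried out in every round. We now show this for discrete rates.

### 4.2 Discrete rate allocation

Suppose that the selectable rates of all units are uniformly spaced with the same granularity. Measure each rate in granules above its lowest value, and round the resulting bounds inward to integers. This gives the discrete case of Sec. 2, in which a contact means being less than one granule inside the original boundary.

If the total rate is only bounded and the $D_k$ are nonincreasing, nothing is lost by fixing it at its largest feasible value. To see this, let $S$ and $S'$ be feasible with $S'_n>S_n$, and let $j$ be the least index such that $S'>S$ on $[j,n]$. Then $b'_j>b_j$, so adding one granule to $b_j$ preserves feasibility and does not increase the distortion. This can be repeated until the totals agree.

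THEOREM 4.1. **(Optimality on a Common Grid)** *For a feasible problem with discrete rates and convex D-R relations, step S1 can always be carried out. Hence forward progression yields an optimal allocation in at most $n$ rounds.*

*Proof.* We use marginal allocation [11] and a discrete form of the threshold argument of [6]. List all increments $D_k(x+1)-D_k(x)$ in nondecreasing order, keeping those of each unit in order of $x$. Starting from the lowest rates, grant one granule at a time in this order, to obtain paths $T^0,\dots,T^M$.

Each $T^j$ is a trial path, for any $\lambda$ that lies between the granted increments and the others. From $T^j$ to $T^{j+1}$, every cumulated rate rises by $0$ or $1$. A feasible path lies between $T^0$ and $T^M$, so $T^0$ never overflows and $T^M$ never underflows.

Let $h\in[0,n]$ be largest such that some $T^j$ satisfies (1) on $[1,h]$. If $h=n$, we have a feasible trial path. Otherwise, the indices $j$ with this property form an interval $[a,c]$. As $j$ runs through it, $T^j_{h+1}$ moves in steps of at most one and misses $[L_{h+1},U_{h+1}]$. These values are therefore all too low or all too high.

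If they are too low, then $c<M$. The path $T^{c+1}$ violates (1) in $[1,h]$, necessarily by overflow, so $T^c$ has an upper contact there. Since $T^c$ underflows at $h+1$, it passes the upper test. If the values are too high, then $T^a$ passes the lower test in the same way. □

The required path can be found by binary search, as in [1]. For a window $[1,m]$, let $a(m)$ be the first $j$ with no underflow in the window, and $c(m)$ the last $j$ with no overflow. These correspond to the lower and upper docked trial solutions of [1]. We have $m\le h$ exactly when $a(m)\le c(m)$, so bisection on $m$ finds $h$.

## 5 CONCLUSION

One splice shows that a trial path, once it has left the optimal path that follows it longest, cannot return before violating a constraint. For continuous rates, strictly convex D-R relations and uniquely determined multipliers, this gives the First-Docker Identification Theorem and the Docker-Free Condition. For convex relations on a common uniform grid, it gives the optimality of forward progression. The further results of [1] on docked trial solutions, anchor points and operation counts concern the speed of the search; we neither use nor reprove them.
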